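# The Exact Cost of Static Price Thresholds in Dynamic Assortment Planning Under Multinomial Logit Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a retailer who stocks at most $C$ units for a random number of customers, who substitute upon stock-outs according to the Multinomial Logit (MNL) model. The greedy-like algorithm of Aouad, Levi and Segev first discards every product priced below the optimal static revenue. Given a revenue oracle, it was shown to be a $(0.139-\epsilon)$-approximation when the demand has an increasing failure rate (IFR).

We determine exactly what the discarding step can cost. For every $C$ and every $\alpha\in[0,1]$, discarding the products priced below $\alpha$ times the optimal static revenue loses a factor of $1+\max\{\alpha-1/C,0\}$ in the worst case over all demand distributions. For $\alpha>1$, the loss is unbounded. Hence, under general demand, no algorithm that uses the static threshold can guarantee more than $C/(2C-1)$, regardless of its running time.

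We also show that the greedy step has ratio exactly $1-(1-1/C)^C$ against the best use of the remaining products, and that the complete algorithm can be no better than this, even under geometric demand. Conversely, with exact revenue evaluations, the unchanged algorithm guarantees $e/(e+4)>0.404$ for every demand distribution. Its worst-case ratio under general demand therefore lies between $0.404$ and $1/2$.

**Keywords:** Dynamic substitution, multinomial logit, price thresholds, greedy algorithms, tight examples.

## 1 Introduction

In static assortment planning under the MNL model, a product priced below the optimal expected revenue is never worth offering, as it diverts more revenue than it brings in. With limited inventory, this reasoning breaks down. Products run out, later customers face poorer assortments, and a low-priced unit may be the best use of a slot. Still, it is tempting to discard such products in advance, since on the remaining ones an additional unit within the capacity never reduces the expected revenue.

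This idea is the starting point of Aouad, Levi and Segev (2018), henceforth ALS, who gave the first constant-factor approximation for dynamic assortment planning under MNL preferences. Their algorithm discards the cheap products, runs two greedy procedures on the rest, and returns the better outcome. It performs very well in their experiments, whereas its proven guarantee is $0.139-\epsilon$ and requires IFR demand. We ask how much of this gap is due to the analysis, and how much is built into the method.

### 1.1 Results and techniques

All results concern a cardinality constraint of $C$ units, with a number of customers that is independent of their choices.

**The cost of a price threshold.** Our main result, Theorem 3.1, identifies the worst-case ratio between the optimum and the best solution that avoids all prices below $\alpha$ times the optimal static revenue. Over arbitrary demand distributions, this ratio is

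$$1\quad\text{for }\alpha\le\tfrac1C,\qquad\quad 1+\alpha-\tfrac1C\quad\text{for }\tfrac1C\le\alpha\le1,\qquad\quad\infty\quad\text{for }\alpha>1 .$$

Thus, the largest threshold that is always safe is $C$ times smaller than the static one, and the static threshold itself can cost a factor of $2-1/C$. Such losses require the size $k$ of the optimal static assortment to be comparable to $C$: the fraction of revenue lost is at most $\sqrt{k/C}+1/C$.

**Limits of the ALS algorithm.** The table below summarizes Section 4. It assumes access to a revenue oracle, suppresses $\epsilon$-terms, and takes the worst case over $C$.

| Setting | Guarantee of ALS | Our guarantee | Our upper bound |
|---|---|---|---|
| Greedy step versus the best use of the remaining products | $0.318$ | $1-1/e$ | $1-1/e$ |
| Complete algorithm, arbitrary demand | none | $0.404$ | $1/2$ |
| Complete algorithm, IFR demand | $0.139$ | $0.404$ | $1-1/e$ |

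The first row is tight. We do not close the gaps in the other two. For arbitrary demand, we also prove a guarantee of $1-e^{-C/(C+k-1)}$, which exceeds $1/2$ when $k\le0.44\,C$. For bounded demand, the oracle can be replaced by simulation, in time polynomial in the instance size, $C$, and the maximal demand. This gives the constant factor without IFR that ALS asked for.

**Techniques.** We study the *shortfall* of each customer, namely, the gap between her expected payment and the optimal static revenue. Adding $c$ cheap units can at best recover the shortfall of the last $c$ customers. We bound this quantity in two ways: through a sharp inequality between newsvendor problems with capacities $c$ and $C$, and through the marginal values of the products in the optimal static assortment.

### 1.2 Problem formulation

There are $n$ products, with weights $w_i>0$ and prices $r_i\ge0$, not all zero. Option $0$, with $w_0=1$, stands for no purchase. We write $w(A)=\sum_{i\in A}w_i$, and use the same convention for other product parameters. A customer who finds the set $A$ in stock chooses $l\in A\cup\{0\}$ with probability $w_l/(1+w(A))$. Her expected payment is

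$$\varphi(A)=\frac{\sum_{i\in A}r_iw_i}{1+w(A)} .$$

Let $f_m(U)$ be the expected revenue from $m$ sequential customers, given the initial inventory $U=(u_1,\dots,u_n)\in\mathbb Z_+^n$. The number of customers $M$ has an arbitrary distribution on $\mathbb Z_+$, and $f(U)=\mathbb E[f_M(U)]$. A vector is *feasible* if $\|U\|=\sum_iu_i\le C$, and $\mathrm{OPT}$ is the maximum of $f$ over feasible vectors.

**Thresholds.** Fix an assortment $\mathcal A^*$ that maximizes $\varphi(A)$ subject to $|A|\le C$, and let $k=|\mathcal A^*|$. We scale prices so that $\varphi(\mathcal A^*)=1$. Product $i$ is *expensive* if $r_i\ge1$, and *cheap* otherwise. We denote by $\mathrm{OPT}_\alpha$ the maximum of $f$ over feasible vectors that stock only products with $r_i\ge\alpha$.

**The ALS algorithm.** The algorithm in Section 3 of ALS returns the better of two vectors. We denote its expected revenue by $\mathrm{ALG}$.

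- The vector $U_{\mathcal E}$ is built from zero in $C$ steps, each adding the expensive unit that increases $f$ the most.
- The vector $U_{\mathcal C}$ maximizes $L(U)=\mathbb E[L_M(U)]$ over feasible vectors supported on $\mathcal A^*$, where
$$L_m(U)=\sum_{i\in\mathcal A^*}r_i\,\mathbb E\big[\min\{\mathrm{Bin}(m,\psi_i),u_i\}\big],\qquad\psi_i=\frac{w_i}{1+w(\mathcal A^*)} .$$

**Remark.** When $C<1/\epsilon$, ALS replace the first procedure by enumeration. This change preserves our guarantees, and our examples exist for every $C\ge2$, so we ignore it.

### 1.3 Related literature

**Static and dynamic models.** The static MNL problem was solved by Talluri and van Ryzin (2004) and, under a cardinality constraint, by Rusmevichientong et al. (2010). The dynamic model goes back to Mahajan and van Ryzin (2001). ALS proved that, on expensive products, its objective is monotone and submodular within the feasible region. They deduced a greedy guarantee of $0.318-\epsilon$, and of $1-1/e-\epsilon$ when $C\ge n$. For non-IFR demand, they gave a separate $O(\log n)$-approximation.

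**Later algorithms.** Aouad and Segev (2023) devised an approximation scheme for arbitrary demand, whose running time is exponential in the logarithm of the ratio between extreme weights. Sun et al. (2024) obtained $0.474-\epsilon$ for deterministic demand. Feldman et al. (2026) obtained $0.486$ for deterministic or Poisson demand and $0.4328$ for IFR demand, and gave examples bounding the quality of a fluid relaxation. Sun and Udwani (2026) obtained $1-1/e-\epsilon$ for arbitrary demand with equal prices. They also report guarantees for general prices due to Zuo et al.: $1-1/e-\epsilon$ for deterministic demand and $1/2-\epsilon$ for IFR demand.

Our constant $0.404$ is therefore not the best known under IFR demand. However, none of these results gives a polynomial-time constant factor for general prices and arbitrary demand, and we are not aware of earlier tight bounds on the cost of a price threshold.

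**Borrowed tools.** The Poisson-clock representation in Section 2.1 is standard; see Sun and Udwani (2026) for its use with MNL stock-outs. Lemma 2.2(b) extends the submodularity result of ALS, and the greedy recursion follows Nemhauser et al. (1978). Quadratic bounds on truncated demand go back to Scarf (1958). Fractional stock levels that are affine in the mean demand also appear in Feldman et al. (2026).

## 2 Preliminaries

### 2.1 Basic facts

Let $a_i=w_i(r_i-1)$. For every assortment $A$,

$$1-\varphi(A)=\frac{1-a(A)}{1+w(A)} .\tag{1}$$

Our normalization thus says that $a(\mathcal A^*)=1$ and that $a(A)\le1$ whenever $|A|\le C$. In particular, all products in $\mathcal A^*$ are expensive, since deleting a cheap one would increase $a(\mathcal A^*)$. Writing $a_i^+=\max\{a_i,0\}$, we also have $a^+(A)\le1$ whenever $|A|\le C$.

If $U$ is supported on $\mathcal A^*$, each product $i$ is chosen with probability at least $\psi_i$ while in stock. Hence $f_m(U)\ge L_m(U)$, which is inequality (19) of ALS. Moreover, $L_0=0$, and $L_m(U)$ is non-decreasing and concave in $m$, because its $m$-th increment is $\sum_ir_i\psi_i\Pr[\mathrm{Bin}(m-1,\psi_i)<u_i]$.

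**Claim 2.1.** *Let $U\le U'$. The two consumption processes can be coupled so that every customer faces a weakly larger assortment under $U'$, and every unit of $U$ is sold weakly later under $U'$.*

*Proof.* Give each option $l$ an independent Poisson process of rate $w_l$. Keep all points of option $0$ and the first $u_l$ points of each product $l$. By memorylessness, the labels of the kept points, in time order, are distributed as the choices of successive customers. Customer $t$ faces the products that have a kept point in position $t$ or later. Passing to $U'$ only inserts points, so the position of each existing point weakly increases. ∎

### 2.2 Shortfalls

Let $g(A)=\max\{1-a^+(A),0\}$. For any $U\in\mathbb Z_+^n$, feasible or not, let $A_t$ be the assortment faced by customer $t$, and define

$$\delta_t(U)=\mathbb E\left[\frac{g(A_t)}{1+w(A_t)}\right],\qquad d_m(U)=\sum_{t=1}^m\delta_t(U),\qquad F_m(U)=m-d_m(U).$$

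We set $d_m=0$ for $m\le0$, and $F(U)=\mathbb E[F_M(U)]$.

By (1), when $U$ is feasible, $F_m(U)$ is its expected revenue under the raised prices $\bar r_i=\max\{r_i,1\}$. Thus $f_m(U)\le F_m(U)$ for feasible $U$, with equality if $U$ stocks only expensive products.

The shortfall $\delta_t(U)$ is non-decreasing in $t$, and by Claim 2.1 it is non-increasing in $U$. Consequently, the marginal value

$$\Delta^i_m(U)=F_m(U+e_i)-F_m(U)$$

is non-negative and non-decreasing in $m$. Here $e_i$ is the $i$-th unit vector, and we let $e_0=0$ and $\Delta^i(U)=\mathbb E[\Delta^i_M(U)]$.

Let $A$ be the support of $U$, and let $m\ge1$. Conditioning on the first choice gives

$$(1+w(A))\,d_m(U)=g(A)+\sum_{l\in A\cup\{0\}}w_l\,d_{m-1}(U-e_l).\tag{2}$$

We subtract the same identity for $U+e_i$, and use

$$d_m(U+e_i)-d_{m-1}(U)=\delta_m(U)-\Delta^i_m(U).\tag{3}$$

This yields

$$(1+w(A))\,\Delta^i_m(U)=s^i_m(U)+\sum_{l\in A\cup\{0\}}w_l\,\Delta^i_{m-1}(U-e_l),\tag{4}$$

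where $s^i_m(U)=0$ for $i\in A$, and otherwise

$$s^i_m(U)=\min\{a_i^+,g(A)\}+w_i\big(\delta_m(U)-\Delta^i_m(U)\big).$$

When $|A\cup\{i\}|\le C$, the minimum above equals $a_i^+$. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Let $U$ have support $A$, and let $m\ge1$.*

*(a) $\Delta^i_m(U)\le a_i^+/w_i+\delta_m(U)$. In particular, $s^i_m(U)\ge0$ when $|A\cup\{i\}|\le C$.*

*(b) $\Delta^i_m(U+e_j)\le\Delta^i_m(U)$ for all $j\ne i$. The same holds for $j=i$ when $|A\cup\{i\}|\le C$.*

**Lemma 2.3.** *If $X+Y$ is feasible, then for all $m,c\ge0$,*

$$d_m(X+Y)\le d_{m-c}(Y)+d_{\min\{m,c\}}(X).$$

### 2.3 The value of cheap units

The expected shortfall of the last $c$ customers is

$$\Gamma_c(U)=\mathbb E\big[d_M(U)-d_{M-c}(U)\big].$$

This quantity is non-increasing in $U$, whereas $F(U)+\Gamma_c(U)=\mathbb E[M-d_{M-c}(U)]$ is non-decreasing in $U$.

For a cheap product $i$, Lemma 2.2(a) and (3) give $d_m(U+e_i)\ge d_{m-1}(U)$. Therefore, if $Z$ consists of $c$ cheap units,

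$$d_m(U+Z)\ge d_{m-c}(U)\qquad\text{and}\qquad F(U+Z)\le F(U)+\Gamma_c(U).\tag{5}$$

We next show that $\Gamma_c(U)$ can be large only if some product in $\mathcal A^*$ has a large marginal value.

**Lemma 2.4.** *If $\|U\|\le C-1$ and $c\ge1$, then $\Gamma_c(U)\le(k+c-1)\max_{i\in\mathcal A^*}\Delta^i(U)$.*

*Proof.* We first prove by induction on $m\ge1$ that every such $U$ satisfies

$$d_m(U)\le\sum_{i\in\mathcal A^*}\big(1+(m-1)\psi_i\big)\,\Delta^i_m(U).\tag{6}$$

Let $A$ be the support of $U$, let $B=\mathcal A^*\setminus A$, and let $W=1+w(A)$. Abbreviate $\delta=\delta_m(U)$, $\Delta_i=\Delta^i_m(U)$, and $s_i=s^i_m(U)$. By Lemma 2.2(a), $s_i\ge0$. Since $a(\mathcal A^*)=1$,

$$g(A)\le a(B)=\sum_{i\in B}s_i+\sum_{i\in B}w_i(\Delta_i-\delta).\tag{7}$$

Suppose that $m=1$, so that $d_1(U)=\delta$. If some $i\in B$ has $\Delta_i\ge\delta$, we are done. Otherwise, (7) and (4) give $W\delta=g(A)\le\sum_{i\in B}s_i=W\sum_{i\in B}\Delta_i$, as required.

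For $m\ge2$, let $Q=\sum_{i\in\mathcal A^*}\psi_i\Delta_i$, and consider two cases.

- *Case $Q\ge\delta$.* Here $d_m(U)\le m\delta\le mQ$, which implies (6) since $\psi_i\le1$.
- *Case $Q<\delta$.* The last sum in (7) is at most $(1+w(\mathcal A^*))Q-w(B)Q\le WQ$. Applying (2), the induction hypothesis, and (4), we get
$$W d_m(U)\le\sum_{i\in B}s_i+WQ+\sum_{i\in\mathcal A^*}\big(1+(m-2)\psi_i\big)(W\Delta_i-s_i).$$
Each $s_i$ has a non-positive total coefficient, and dropping these terms yields (6).

It remains to show that, for every $m$,

$$d_m(U)-d_{m-c}(U)\le\sum_{i\in\mathcal A^*}\big(1+(c-1)\psi_i\big)\,\Delta^i_m(U).\tag{8}$$

The lemma then follows by averaging over $M$, since $\sum_i\psi_i\le1$. For $m\le c$, inequality (8) is immediate from (6). For $m>c$, let $V$ be the random inventory after $m-c$ customers. The left side of (8) equals $\mathbb E[d_c(V)]$. Iterating (4), whose terms $s$ are non-negative, gives $\Delta^i_m(U)\ge\mathbb E[\Delta^i_c(V)]$. Applying (6) to $V$ completes the proof. ∎

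## 3 The Cost of a Price Threshold

**Theorem 3.1.** *Fix $C\ge1$ and $\alpha\in[0,1]$. For every instance, with any demand distribution,*

$$\mathrm{OPT}\ \le\ \mathrm{OPT}_\alpha+\Big(\alpha-\frac1C\Big)^+L(U_{\mathcal C})\ \le\ \Big(1+\Big(\alpha-\frac1C\Big)^+\Big)\,\mathrm{OPT}_\alpha .$$

*The last factor cannot be decreased, even when $M$ takes at most two values. For $\alpha>1$, there are instances with $\mathrm{OPT}_\alpha=0<\mathrm{OPT}$.*

Section 3.1 presents the examples. Section 3.2 establishes a newsvendor inequality, which Section 3.3 uses to prove that no example is worse.

### 3.1 The construction

For $\alpha>1$, take $M=1$ and a single product of weight $w$ and price $1+1/w<\alpha$. For $\alpha\le1/C$, the factor is $1$ and there is nothing to construct.

Suppose that $1/C<\alpha\le1$. For an integer $z>C$, which will tend to infinity, consider the following products.

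| Type | Number of products | Weight | Price |
|---|---|---|---|
| Niche | $C$ | $1/z$ | $1+z/C$ |
| Luxury | $1$ | $1/z^3$ | $z^2$ |
| Staple | $1$ | $z$ | $\alpha-1/z$ |

The demand is $M=z^5$ with probability $p=1/(Cz^2)$, and $M=1$ otherwise. Niche products have $a_i=1/C$, and the other two have smaller values. Hence the optimal static revenue is indeed $1$, and only the staple falls below the threshold.

**Without the staple.** A unit of product $i$ earns at most $r_iw_i$ in expectation when $M=1$, and at most $r_i$ otherwise. Its contribution is therefore at most $r_iw_i+pr_i$, which is $1/C+O(1/z)$ for both niche and luxury units. Thus $\mathrm{OPT}_\alpha\le1+o(1)$.

**With the staple.** Stock one staple unit and $C-1$ luxury units. When $M=1$, the staple sells with probability $1-o(1)$, contributing $\alpha-o(1)$. When $M=z^5$, each customer buys a luxury unit with probability at least $z^{-3}/(z+2)$ while one is available. All luxury units then sell with probability $1-o(1)$, contributing $(1-o(1))\,p(C-1)z^2$. Altogether,

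$$\mathrm{OPT}\ge\alpha+\frac{C-1}{C}-o(1),$$

which proves tightness.

In this instance, expensive products need the entire capacity to serve the single likely customer. One staple unit serves her instead, and leaves the other slots free for the rare surge in demand.

### 3.2 A newsvendor inequality

**Lemma 3.2.** *For every $1\le c\le C$, there are integer vectors $X$ and $X'$ supported on $\mathcal A^*$, with $\|X\|\le c$ and $\|X'\|\le C$, such that*

$$L_b(X)+\Big(1-\frac1C\Big)L_b(X')\ge b\qquad\text{for all }0\le b\le c .$$

*Proof.* By concavity in $b$, it suffices to treat $b=c$. Let $B_i\sim\mathrm{Bin}(c,\psi_i)$. For real $v\ge0$, define

$$T(v)=\max\Big\{\sum_{i\in\mathcal A^*}r_i\,\mathbb E[\min\{B_i,u_i\}]\ :\ u\in\mathbb R_+^{\mathcal A^*},\ \sum_iu_i\le v\Big\}.$$

This is the sum of the $v$ largest numbers of the form $r_i\Pr[B_i\ge j]$ with $j\ge1$, interpolated linearly between integers. Thus $T$ is non-decreasing and concave with $T(0)=0$, and for integer $v$ it is attained by an integer vector.

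Let $\kappa=1-1/c$. Our goal is $T(c)+(1-1/C)T(C)\ge c$. As $T(C)/C\le T(c)/c$, it is enough to prove that

$$\kappa\,T(c)+T(C)\ge c .\tag{9}$$

Put $\lambda_i=c\psi_i$ and $\sigma_i=1+\kappa\lambda_i$. Then $\sigma_i\le c$ and $\mathbb E[B_i^2]=\lambda_i\sigma_i$. Define

$$(x_i,y_i)=(\lambda_i,1)\ \text{ if }\lambda_i\le1,\qquad\quad x_i=y_i=\frac{\sigma_i}{1+\kappa}\ \text{ if }\lambda_i>1 .$$

In both cases, $x_i\le\min\{\lambda_i,y_i\}$ and $\kappa x_i+y_i=\sigma_i$. We claim that every integer $j\ge0$ satisfies

$$\kappa\min\{j,x_i\}+\min\{j,y_i\}\ \ge\ 2j-\frac{j^2}{\sigma_i} .$$

For $j=0$, both sides vanish. For $j\ge y_i$, the left side is $\sigma_i$, which is the maximum of the right side. For $1\le j<y_i$, we must have $\lambda_i>1$. The left side is then $2j-j/c$, which suffices because $\sigma_i\le cj$.

Now substitute $j=B_i$. The right side has expectation $\lambda_i$, and $\sum_ir_i\lambda_i=c\,\varphi(\mathcal A^*)=c$. With $x=\sum_ix_i$ and $y=\sum_iy_i$, we conclude that $\kappa T(x)+T(y)\ge c$.

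Since $\sum_i\lambda_i\le c$ and $k\le C$, we have $x\le c$ and $y\le C+\kappa(c-x)$. Let $\tau\ge0$ be a supergradient of $T$ at $c$. As $C\ge c$,

$$T(x)\le T(c)-\tau(c-x)\qquad\text{and}\qquad T(y)\le T(C)+\tau\kappa(c-x).$$

Adding $\kappa$ times the first inequality to the second proves (9). ∎

### 3.3 Concluding the proof of Theorem 3.1

The second inequality of the theorem holds because $L(U_{\mathcal C})\le f(U_{\mathcal C})\le\mathrm{OPT}_\alpha$.

For the first, write an optimal vector as $Y+Z$, where $Z$ contains the units priced below $\alpha$. We may assume that $c=\|Z\|\ge1$. Let $\Gamma=\Gamma_c(Y)$, and let $I$ be the maximum of $F(Y+X)-F(Y)$ over integer vectors $X$ supported on $\mathcal A^*$ with $\|X\|\le c$.

**Step 1: Removing $Z$ loses at most $\alpha\Gamma$.** Let $f'$ denote the expected revenue under the prices $r_i'=(r_i-\alpha\bar r_i)^+$. We have $r_i\le\alpha\bar r_i+r_i'$, with equality whenever $r_i\ge\alpha$. Since revenue is linear in prices,

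$$f(Y+Z)\le\alpha F(Y+Z)+f'(Y+Z)\qquad\text{and}\qquad f(Y)=\alpha F(Y)+f'(Y).$$

The products in $Z$ have $r_i'=0$, so Claim 2.1 gives $f'(Y+Z)\le f'(Y)$. By (5), it follows that $\mathrm{OPT}\le f(Y)+\alpha\Gamma$.

**Step 2: Refilling the slots gains at least $I$.** On feasible vectors, $F-f$ is the revenue under the non-negative prices $\bar r_i-r_i$, which vanish on $\mathcal A^*$. By Claim 2.1, adding units of $\mathcal A^*$ cannot increase $F-f$. Hence $\mathrm{OPT}_\alpha\ge f(Y)+I$, and therefore

$$\mathrm{OPT}-\mathrm{OPT}_\alpha\le\alpha\Gamma-I.\tag{10}$$

**Step 3: $I\ge\Gamma-(1-1/C)L(U_{\mathcal C})$.** Take $X$ and $X'$ from Lemma 3.2. For any $m$, with $b=\min\{m,c\}$,

$$d_b(X)\le b-L_b(X)\le\Big(1-\frac1C\Big)L_m(X').$$

Lemma 2.3 then gives

$$F_m(Y+X)-F_m(Y)\ge d_m(Y)-d_{m-c}(Y)-\Big(1-\frac1C\Big)L_m(X').$$

We average over $M$, and use $L(X')\le L(U_{\mathcal C})$.

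**Step 4: $I\ge\Gamma/C$.** Starting from $Y$, add $c$ units of $\mathcal A^*$ one at a time, each maximizing the increase in $F$. Let $Y_j$ be the vector after $j$ additions, let $I_j=F(Y_j)-F(Y)$, and let $K=C+c-1$. Since $F+\Gamma_c$ is non-decreasing, $\Gamma_c(Y_j)\ge\Gamma-I_j$. Lemma 2.4 thus yields $I_{j+1}-I_j\ge(\Gamma-I_j)/K$ for $j<c$, and consequently

$$\Gamma-I_c\le\Big(1-\frac1K\Big)^c\Gamma\le\Gamma\prod_{j=0}^{c-1}\Big(1-\frac1{K+j}\Big)=\Big(1-\frac{c}{C+2c-2}\Big)\Gamma .$$

Finally, $c/(C+2c-2)\ge1/C$ is equivalent to $(c-1)(C-2)\ge0$, which holds for $1\le c\le C$.

**Step 5: Combining the bounds.** If $\alpha\le1/C$, Step 4 makes the right side of (10) non-positive. Otherwise, let $\eta=(\alpha-1/C)/(1-1/C)\in(0,1]$. Giving weight $\eta$ to Step 3 and weight $1-\eta$ to Step 4, we obtain

$$I\ge\alpha\Gamma-\Big(\alpha-\frac1C\Big)L(U_{\mathcal C}).$$

Substituting this bound into (10) completes the proof. ∎

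### 3.4 Small static assortments

The construction in Section 3.1 has $k=C$. When $k$ is much smaller than $C$, the static threshold is nearly harmless.

**Proposition 3.3.** *For any demand distribution, $\mathrm{OPT}_1\ge(1-\sqrt{k/C}-1/C)\,\mathrm{OPT}$.*

*Proof.* Let $s=\lceil\sqrt{kC}/2\rceil\le C$. From an optimal vector, keep the $C-s$ units that earn the most in expectation, or all units if there are fewer. Within each product, these can be taken to be the first units sold. By Claim 2.1, the resulting vector earns at least $(1-s/C)\mathrm{OPT}$. Write it as $Y+Z$, where $Z$ consists of its $c$ cheap units. We may assume that $c\ge1$.

In the notation of Lemma 3.2, consider the stock levels $\lambda_i+s/k$, whose sum is at most $c+s$. The inequality $(\xi-t)^+\le\xi^2/(4t)$ for $t>0$ gives $\mathbb E[(B_i-\lambda_i-s/k)^+]\le\lambda_ik/(4s)$. Hence some integer vector $X$ supported on $\mathcal A^*$, with $\|X\|\le c+s$, has $L_c(X)\ge(1-k/(4s))c$.

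Let $b=\min\{m,c\}$. By Lemma 2.3, concavity of $L_b$, and (5),

$$F_m(Y+X)\ge F_{m-b}(Y)+\Big(1-\frac k{4s}\Big)b\ge\Big(1-\frac k{4s}\Big)F_m(Y+Z).$$

Thus $\mathrm{OPT}_1\ge(1-s/C-k/(4s))\,\mathrm{OPT}$, and the claim follows from the choice of $s$. ∎

## 4 Performance of the Greedy-Like Algorithm

We assume exact evaluations of $f$ until Section 4.3.

**Theorem 4.1.** *For every instance, with any demand distribution:*

*(a) $f(U_{\mathcal E})\ge\big(1-(1-1/C)^C\big)\,\mathrm{OPT}_1$.*

*(b) $f(U_{\mathcal E})\ge\big(1-e^{-C/(C+k-1)}\big)\,\mathrm{OPT}$.*

*(c) $\mathrm{ALG}\ge\frac{e}{e+4}\,\mathrm{OPT}$.*

**Theorem 4.2.** *For every $C\ge2$ and $\epsilon>0$:*

*(a) Some instance with geometric demand and no cheap products has $\mathrm{ALG}\le\big(1-(1-1/C)^C+\epsilon\big)\mathrm{OPT}$.*

*(b) Some instance with two-point demand has $\mathrm{ALG}\le\big(C/(2C-1)+\epsilon\big)\mathrm{OPT}$.*

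### 4.1 Proof of Theorem 4.1

Let $S$ be the greedy vector before some step, so that $\|S\|\le C-1$. The gain of this step is $\theta=\max_{i:\,r_i\ge1}\Delta^i(S)$. We claim that every vector $Y$ of expensive units satisfies

$$F(S+Y)\le f(S)+\|Y\|\,\theta .\tag{11}$$

To see this, add the units of $Y$ one at a time, and consider the marginal value of a unit of product $i$. By Lemma 2.2(b), it weakly increases when we delete the previously added units of other products. The support is now contained in that of $S+e_i$, so we may also delete the previously added units of $i$. The marginal value is therefore at most $\Delta^i(S)\le\theta$.

Since $F$ is non-decreasing, (11) implies that

$$\mathrm{OPT}_1-f(S)\le C\theta .\tag{12}$$

Each step thus closes at least a $1/C$ fraction of the gap to $\mathrm{OPT}_1$, which proves (a).

Next, write an optimal vector as $Y+Z$, where $Z$ consists of its $c$ cheap units. By (5) and monotonicity,

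$$\mathrm{OPT}\le F(S+Y+Z)\le F(S+Y)+\Gamma_c(S).$$

We apply (11) with $\|Y\|\le C-c$, together with Lemma 2.4 when $c\ge1$, to obtain

$$\mathrm{OPT}-f(S)\le(C+k-1)\,\theta .\tag{13}$$

This proves (b) in the same way.

For (c), let $\gamma=e/(e+4)$. We may assume that $\mathrm{OPT}>0$ and $L(U_{\mathcal C})\le\gamma\,\mathrm{OPT}$. Theorem 3.1 then gives $\mathrm{OPT}_1\ge(1-\gamma)\mathrm{OPT}$. Let $R_j$ be the fraction of $\mathrm{OPT}$ still missing after $j$ steps. By (12) and (13),

$$R_{j+1}\le R_j-\frac{\Phi(R_j)}{C},\qquad\text{where }\ \Phi(R)=\max\Big\{R-\gamma,\ \frac R2\Big\}.\tag{14}$$

The map $R\mapsto R-\Phi(R)/C$ is non-decreasing, so we may assume equality in (14). Since $\Phi$ is positive and increasing on $(0,1]$, each step has $\int_{R_{j+1}}^{R_j}dR/\Phi(R)\ge1/C$. Hence $\int_{R_C}^1dR/\Phi(R)\ge1$. On the other hand, $1-\gamma<2\gamma<1$, and

$$\int_{1-\gamma}^1\frac{dR}{\Phi(R)}=2\ln\frac{2\gamma}{1-\gamma}+\ln\frac{1-\gamma}{\gamma}=\ln\frac{4\gamma}{1-\gamma}=1 .$$

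Therefore $R_C\le1-\gamma$. ∎

### 4.2 Proof of Theorem 4.2

Part (b) follows from Section 3.1 with $\alpha=1$, since $\mathrm{ALG}\le\mathrm{OPT}_1$. For part (a), we construct an instance that misleads both procedures at once.

**The instance.** Let $\beta=1-1/C$, and let $\Pr[M\ge t]=\beta^{t-1}$ for $t\ge1$. This distribution is IFR, with mean $C$. Fix a small $\eta>0$, put $\rho=(1-\eta)/C$, and let $z$ be large. There are:

- $C$ *light* products, each with weight $1/z$ and price $1+\rho z$;
- one *heavy* product, with weight $z$ and price $1+(1-(C-1)\rho)/z$.

Light products have $a_i=\rho$, and the heavy product has $a_i=1-(C-1)\rho>\rho$. By (1), the optimal static revenue is $1$, all products are expensive, and $\mathcal A^*$ consists of the heavy product and $C-1$ light ones.

**The limiting revenue.** Fix a feasible vector with $u$ heavy units and $\ell$ distinct light products. As $z\to\infty$, with probability tending to $1$, the first $u$ customers buy the heavy units and no light unit is sold within any fixed number of arrivals. The expected payment of customer $t$ thus tends to $1$ for $t\le u$, and to $\ell\rho$ for $t>u$. These payments are at most $1$, so by dominated convergence the expected revenue tends to

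$$C(1-\beta^u)+\ell(1-\eta)\beta^u .$$

**Both procedures stock only the heavy product.** When $\ell=0$, the limiting marginal value is $\beta^u$ for a heavy unit and $(1-\eta)\beta^u$ for a light unit. For large $z$, the vector $U_{\mathcal E}$ therefore consists of $C$ heavy units.

As for $U_{\mathcal C}$, the heavy product has $\psi_i\to1$ and $r_i\to1$, while light products have $r_i\psi_i\to0$. Hence $L$ tends to $C(1-\beta^u)$, which is uniquely maximized at $u=C$. There are finitely many feasible vectors, so $U_{\mathcal C}=U_{\mathcal E}$ for large $z$.

It follows that $\mathrm{ALG}\to C(1-\beta^C)$, whereas one unit of each light product earns $(1-\eta)C$ in the limit. Choosing $\eta$ small enough completes the proof. ∎

### 4.3 Replacing the oracle by simulation

Suppose that the distribution of $M$ is given explicitly on $\{0,\dots,\bar M\}$. The algorithm evaluates only feasible vectors of expensive products, and for these $\varphi(A_t)$ is non-increasing in $t$, by (1). The random variable

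$$\sum_{t=1}^{\bar M}\Pr[M\ge t]\,\varphi(A_t)$$

has mean $f(U)$ and lies in $[v,\bar Mv]$, where $v=\Pr[M\ge1]\varphi(A_1)$ is deterministic. By Hoeffding's inequality, $O(\bar M^2C^2\epsilon^{-2}\log(2nC/\zeta))$ simulations per evaluation suffice to bound all relative errors by $\epsilon/(4C)$, with probability at least $1-\zeta$.

On this event, each greedy step loses at most $\epsilon\,\mathrm{OPT}_1/(2C)$, and so does the final comparison. The recursions in Section 4.1 use non-decreasing $1$-Lipschitz maps, so these losses at most add up. We obtain the following result.

**Corollary 4.3.** *For any demand distribution given on $\{0,\dots,\bar M\}$, the guarantees of Theorem 4.1 can be attained up to an additive $\epsilon$ in the ratio, with probability at least $1-\zeta$. The running time is polynomial in the input size, $C$, $\bar M$, $1/\epsilon$, and $\log(1/\zeta)$.*

In particular, the partition of products by weight, which ALS use to remove the oracle at the cost of lowering their guarantee to $0.122-\epsilon$, is not needed here.

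## 5 Concluding Remarks

**General constraints.** The cardinality constraint is essential to Theorem 3.1. Consider an integer budget $B$, exactly $B$ customers, and two products of weight $1$. The first has price $2$ and unit size $B$, and the second has price $1/2$ and unit size $1$. The budget-constrained static optimum is $1$, so the second product is discarded and the revenue is at most $2$. Stocking $B$ units of the second product earns $B/4$. Under a budget constraint, the static threshold thus has unbounded loss, even for deterministic demand.

**Open questions.** We conjecture that both examples of Theorem 4.2 are asymptotically worst possible, so that the ALS algorithm has ratio $1/2$ for arbitrary demand and $1-1/e$ for IFR demand. In addition, the demand distribution in Section 3.1 is not IFR, and the exact cost of the static threshold within the IFR class remains unknown.

## A Additional Proofs

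### A.1 Proof of Lemma 2.2

**Part (a).** We use induction on $m$. Let $h=a_i^+/w_i+\delta_m(U)$. For $m=1$, the sum in (4) is zero. For $m\ge2$, conditioning on the first choice gives

$$\sum_{l\in A\cup\{0\}}w_l\,\delta_{m-1}(U-e_l)=(1+w(A))\,\delta_m(U).$$

In either case, the sum in (4) is at most $(1+w(A))h$. In addition, $s^i_m(U)\le\mathbf 1[i\notin A]\,w_i(h-\Delta^i_m(U))$, with equality when $|A\cup\{i\}|\le C$. Substituting these bounds into (4) gives

$$\big(1+w(A\cup\{i\})\big)\big(h-\Delta^i_m(U)\big)\ge0,$$

and both assertions follow.

**Part (b).** We again use induction on $m$, starting from $\Delta^i_0=0$. The condition $|A\cup\{i\}|\le C$ is preserved when units are removed. Rewrite (4) as

$$\big(1+w(A\cup\{i\})\big)\Delta^i_m(U)=\chi(U)+\sum_{l\in A\cup\{0\}}w_l\,\Delta^i_{m-1}(U-e_l),\tag{15}$$

where $\chi(U)=\mathbf 1[i\notin A]\big(\min\{a_i^+,g(A)\}+w_i\delta_m(U)\big)$ is non-increasing in $U$. The same identity at $U+e_j$, combined with the induction hypothesis and (15), yields

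$$\big(1+w(A\cup\{i,j\})\big)\Delta^i_m(U+e_j)\le\big(1+w(A\cup\{i\})\big)\Delta^i_m(U)+E,$$

where

$$E=\chi(U+e_j)-\chi(U)+\mathbf 1[j\notin A]\,w_j\,\Delta^i_{m-1}(U).$$

Recall that $\Delta^i_{m-1}(U)\le\Delta^i_m(U)$. There are three cases.

- If $j\in A$, then $E\le0$.
- If $j\notin A\cup\{i\}$, then $E\le w_j\Delta^i_m(U)$.
- If $j=i\notin A$ and $|A\cup\{i\}|\le C$, then $\chi(U+e_i)=0$. By part (a), $\chi(U)=a_i^++w_i\delta_m(U)\ge w_i\Delta^i_m(U)$, and so $E\le0$.

In each case, $\Delta^i_m(U+e_j)\le\Delta^i_m(U)$. ∎

### A.2 Proof of Lemma 2.3

For $m\le c$, the claim holds because $d_m$ is non-increasing in the inventory. For $m>c$, we use induction on $m$, with $X$ and $c$ fixed.

Let $V=X+Y$, and let $A\subseteq B$ be the supports of $Y$ and $V$. For each $l\in B\setminus A$, Lemma 2.2(a) and (3), applied at $V-e_l$, give

$$w_l\,d_{m-1}(V-e_l)\le w_l\,d_m(V)+a_l^+ .$$

Since $|B|\le C$, we have $g(B)+a^+(B\setminus A)=g(A)$. Substituting these relations into (2) for $V$, we obtain

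$$(1+w(A))\,d_m(V)\le g(A)+\sum_{l\in A\cup\{0\}}w_l\,d_{m-1}(X+Y-e_l).$$

By the induction hypothesis, $d_{m-1}(X+Y-e_l)\le d_{m-1-c}(Y-e_l)+d_c(X)$. By (2) for $Y$, the right side above is then at most $(1+w(A))\big(d_{m-c}(Y)+d_c(X)\big)$. ∎
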